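\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}^k}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dtot}{d_{\mathrm{tot}}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\shar}{\sigma_{\mathrm{har}}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Capacity-Constrained Online Convex Optimization\\ with a Single Tracking Slot}
\author{Claude}
\date{Autonomous unpublished manuscript}

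\begin{document}
\maketitle

\begin{abstract}
In capacity-constrained online learning, delayed feedback reaches the learner only from rounds that it keeps in one of $C$ tracking slots. For online convex optimization (OCO) with arbitrary delays, the optimal rate $\sqrt{T+\dtot}$ was known for $C\ge\ln T+1$, where $\dtot$ is the total delay. The case of constant capacity was left open. We show that $C=1$ suffices, even if the learner is told nothing about the delays of untracked rounds and the adversary is adaptive. On a Euclidean ball of radius $R$ with $G$-Lipschitz losses, a tuned version has expected regret at most $GR\sqrt{T+2\dtot}$, and unlimited capacity cannot improve the constant. The scheduler is reservoir sampling, restarted whenever feedback arrives. For bandit feedback and every $C\ge1$, we replace the maximum backlog in the best known bounds by the average delay, for both convex and strongly convex losses. We also prove that the minimax regret of bandit convex optimization in dimension $k$ with one slot is $\widetilde O(k^2\sqrt{T+\dtot})$. Earlier capacity-constrained bounds for this problem grow at least as $T^{3/4}$.
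\end{abstract}

\section{Introduction}

In online convex optimization, a player chooses points of a convex set and competes with the best fixed point in hindsight. It learns from gradients (OCO) or from loss values alone (bandit convex optimization, BCO). When the feedback of round $t$ is delayed by $d_t$ rounds, the optimal first-order regret is of order $\sqrt{T+\dtot}$, where $\dtot=\sum_t d_t$ \citep{quanrud}.

Waiting for feedback often ties up a resource, such as a test bench or a follow-up appointment. \citet{rar25} modeled this by allowing at most $C$ pending rounds to be tracked at once. \citet{rar26b} brought the model to convex domains and recovered the unconstrained first-order rate for $C\ge\ln T+1$. They left open whether constant capacity is enough, whether the bandit delay term can be reduced to $\sqrt{\dtot}$, and whether adaptive adversaries can be handled. \citet{xiang} answered the second question up to a logarithmic factor, again for $C\ge\ln T+1$. Their dimension-dependent term is still governed by the maximum backlog $\smax$.

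Both works sample rounds independently and need logarithmic capacity to make overflow unlikely. We use a scheduler that never overflows: a new round competes with a tracked round, and the winner carries the weight of both.

\textbf{Contributions.} As in \citet{rar26b}, we pair a scheduler with a base learner for weighted feedback. Table~\ref{tab} compares the resulting bounds with earlier ones.
\begin{itemize}
\item \emph{Weighted BCO} (Section~\ref{sec:base}). We analyze delayed one-point learning with non-uniform weights and non-monotone smoothing radii. Without delays, we obtain regret $\widetilde O(k^2(\sum_i w_i^2)^{1/2})$ for weights $w_i$ that are revealed only after play.

\item \emph{Reservoir scheduling} (Section~\ref{sec:sched}). The scheduler has no parameters, and its weights are exactly unbiased for every $C\ge1$. With one slot, it turns the delayed game into a game without delays whose weights satisfy $\E\sum_t w_t^2=T+2\dtot$.

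\item \emph{Regret bounds for every capacity} (Section~\ref{sec:results}). Under first-order feedback, one slot attains the unconstrained rates, also against adaptive adversaries. For convex losses on a ball it attains the sharp constant. Under bandit feedback, we obtain the delay term $\sqrt{\dtot}$ and replace $\smax$ by the average delay $\bar d=\dtot/T\le\smax$. We also obtain $\sqrt{T+\dtot}$ bandit regret with one slot, up to logarithms and a polynomial in $k$.
\end{itemize}

\begin{remark}[Scope]
All bounds hold in expectation and use preemption. The bandit bounds assume an oblivious adversary. The $\widetilde O(k^2\sqrt{T+\dtot})$ bound comes from minimax duality and does not give an efficient algorithm. If delays are announced at prediction time, we get $\widetilde O(k^{3/2}\sqrt{T+\dtot})$ in polynomial time.
\end{remark}

\begin{table}[t]
\caption{Regret up to constants and scale factors. Here $\kappa=kM/(Gr)$ is proportional to the dimension, $\shar=\sum_t\sigma_t/t\le\min\{\smax\ln T,2\sqrt{\dtot}\}$, and $\chi=1+\smax/C$. \citet{xiang} remove the factor $\ln(e\chi)$ when $\smax$ is known, and their strongly convex bound assumes this knowledge.}
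\label{tab}
\medskip
\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{\begin{tabular}{|l|c|c|c|}\hline
& \citet{rar26b} & \citet{xiang} & This paper\\ \hline
Capacity & $C\ge\ln T+1$ & $C\ge\ln T+1$ & $C\ge1$\\ \hline
OCO, convex & $\sqrt{T+\dtot}$ & -- & $\sqrt{T+2\dtot}$, sharp constant\\ \hline
OCO, strongly convex & $(\smax+1)\ln T$ & -- & $\shar+\ln T$\\ \hline
BCO, convex & $\sqrt{T\smax}+T^{3/4}\chi^{1/4}\sqrt\kappa$ & $\sqrt{\dtot\ln(e\chi)}+T^{3/4}\chi^{1/4}\sqrt\kappa$ & $\sqrt{\dtot}+T^{3/4}(1+\bar d/C)^{1/4}\sqrt\kappa$\\ \hline
BCO, strongly convex & $\smax\ln T+(\kappa^2\chi T^2\ln T)^{1/3}$ & $\sum_t\frac{\sigma_t}{\kappa^2\chi+t}+(\kappa^2\chi T^2)^{1/3}$ & $\shar+(\kappa^2(1+\bar d/C)T^2)^{1/3}$\\ \hline
BCO, square-root rate & -- & -- & $\widetilde O(k^2\sqrt{T+\dtot})$\\ \hline
\end{tabular}}
\end{table}

\textbf{Related work.} With unlimited capacity, fixed delays were treated by \citet{weinberger}, arbitrary delays by \citet{quanrud} and \citet{joulani}, strongly convex losses by \citet{qiu}, and one-point BCO by \citet{wan} and \citet{rar26a}. Without delays, \citet{bakhtiari} obtain $\widetilde O(k^{3/2}\sqrt T)$ bandit regret, and we use their theorem as a black box. A recent preprint \citep{oneslot} concerns one-slot expert feedback with duration signals. We have not had access to its text and make no comparison with it.

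Our sampling rule comes from streaming algorithms. With one slot it is reservoir sampling \citep{vitter}. With several it is the Unbiased Space Saving update of \citet{ting}, who proved that the update preserves expected counts. We add the emptying of a slot when its feedback arrives, and we relate the counters to the backlog. Other borrowed techniques are credited where they are used.

\section{Problem Setting and Notation}

Let $\cK\subset\R^k$ be compact and convex. Norms are Euclidean, $\Ball$ is the unit ball, and $\Pi$ is the projection onto $\cK$. Each round $t\in[T]$ has a convex differentiable loss $f_t:\cK\to\R$ and a delay $d_t\in\{0,\dots,T-t\}$. We write $e_t=t+d_t$. Following \citet{rar26b}, the player maintains a tracking set of size at most $C$, and round $t$ has three steps.
\begin{enumerate}
\item The player chooses $x_t\in\cK$ and suffers $f_t(x_t)$.
\item It may permanently drop (\emph{preempt}) tracked rounds. It may then track $t$ if there is room.
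\item Each tracked round $s$ with $e_s=t$ is \emph{delivered} and leaves the set. The player sees $s$ together with $\nabla f_s(x_s)$ in OCO, or $f_s(x_s)$ in BCO.
\end{enumerate}
A \emph{clairvoyant} player is told $d_t$ before choosing $x_t$. A \emph{semi-clairvoyant} player is told $d_t$ at the end of round $e_t$. A \emph{non-clairvoyant} player sees only the deliveries. Guarantees carry over to better-informed players and to larger capacities.

The regret is $R_T(u)=\sum_t(f_t(x_t)-f_t(u))$, and $\overline R_T(u)=\E R_T(u)$. Unless stated otherwise, the adversary is \emph{oblivious}: it fixes all losses and delays in advance, and $x^*$ minimizes $\sum_t f_t$. An \emph{adaptive} adversary chooses $(f_t,d_t)$ at the start of round $t$ knowing the whole past, including the player's earlier coins and its tracking set.

\textbf{Regularity assumptions.} Throughout, $\cK$ has diameter at most $D$ and $\|\nabla f_t\|\le G$ on $\cK$. If the losses are $\lambda$-strongly convex, then $\lambda\|x-y\|^2\le\ip{\nabla f_t(x)-\nabla f_t(y),x-y}\le2G\|x-y\|$, so we take $D=2G/\lambda$. For BCO we also assume $|f_t|\le M$ and $r\Ball\subseteq\cK$, and we set $\kappa=kM/(Gr)$. The notation $\widetilde O$ hides factors polylogarithmic in $T$, $k$ and $1+GD/M$.

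\subsection{Notation for Delays}

The \emph{backlog} is $\sigma_t=|\{s:s<t\le e_s\}|$. Put
\[
\smax=\max_t\sigma_t,\qquad \Sigma_t=\sum_{\tau\le t}\sigma_\tau,\qquad \shar=\sum_{t=1}^T\frac{\sigma_t}{t},\qquad \bar d=\frac{\dtot}{T}.
\]

\begin{lemma}[Backlog sums]\label{lem:backlog}
We have $\Sigma_T=\dtot$, $\sum_{s:e_s\le t}d_s\le\Sigma_t$ and $\sigma_t^2\le2\Sigma_t$. Moreover,
\[
\textstyle\sum_s d_s/e_s\le\shar\le\min\{\smax\ln T,\,2\sqrt{\dtot}\}.
\]
\end{lemma}

\subsection{Notation for Smoothing}

Given $\theta_t>0$ and a center $y_t\in\cK$, let $\gamma_t=\min\{1,\theta_t\}$. Draw $\omega_t$ independently and uniformly from the unit sphere, and set
\begin{equation}\label{eq:onepoint}
x_t=(1-\gamma_t)y_t+\gamma_t r\omega_t\in\cK,\qquad \hg_t=\frac{(1-\gamma_t)k}{\gamma_t r}f_t(x_t)\,\omega_t.
\end{equation}
Let $\phi_t(y)=\E_{v\sim\mathrm{Unif}(\Ball)}f_t((1-\gamma_t)y+\gamma_t rv)$ and $g_t=\nabla\phi_t(y_t)$. By the one-point identity of \citet{flaxman}, the mean of $\hg_t$ over $\omega_t$ is $g_t$. Also $\|g_t\|\le G$ and $\|\hg_t\|\le G\kappa/\theta_t$, since $\hg_t=0$ when $\theta_t\ge1$.

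Suppose $f_t$ is $\lambda$-strongly convex, where $\lambda=0$ is allowed. Then $\phi_t$ is $(1-\gamma_t)^2\lambda$-strongly convex. Both $|\phi_t-f_t|$ and $|f_t(x_t)-f_t(y_t)|$ are at most $GD\gamma_t$. Using $(1-\gamma_t)^2\ge1-2\gamma_t$ and $\lambda D\le2G$, we get for all $u\in\cK$
\begin{equation}\label{eq:smooth}
f_t(x_t)-f_t(u)\le\ip{g_t,y_t-u}-\tfrac\lambda2\|y_t-u\|^2+5GD\theta_t.
\end{equation}

\section{Online Convex Optimization with Weighted Feedback}\label{sec:base}

There is no capacity limit in this section. Each loss has a weight $w\ge0$, which is revealed together with its feedback. For non-increasing learning rates $\eta_i>0$, let $\alpha_1=1/\eta_1$ and $\alpha_i=1/\eta_i-1/\eta_{i-1}$.

\subsection{First-Order Feedback: Weighted Gradient Descent}

With gradients, we will only need a learner for the game without delays. Online gradient descent (OGD) sets $z_{i+1}=\Pi(z_i-\eta_iw_ig_i)$. For arbitrary vectors $g_i$ and all $u\in\cK$, it satisfies the standard inequality \citep{hazan}
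\begin{equation}\label{eq:ogd}
\sum_i w_i\ip{g_i,z_i-u}\le\sum_i\frac{\alpha_i}2\|z_i-u\|^2+\frac12\sum_i\eta_iw_i^2\|g_i\|^2.
\end{equation}

\subsection{Bandit Feedback: DW-FTBL in Delivery Order}

For delayed bandit feedback, we combine \eqref{eq:onepoint} with the delayed-weighted Follow-The-Bandit-Leader (DW-FTBL) update of \citet{rar26b}:
\begin{equation}\label{eq:ftbl}
y_{t+1}=\argmin_{y\in\cK}\ \Psi_t(y)+\sum_{s:e_s\le t}w_s\ip{\hg_s,y},\qquad \Psi_t(y)=\sum_{\tau\le t}\frac{\alpha_\tau}2\|y-y_\tau\|^2.
\end{equation}
Here $y_1\in\cK$ is arbitrary, and $\eta_t$ is needed only at the end of round $t$.

Order $\cD=\{s:w_s>0\}$ lexicographically by $(e_s,s)$, and denote this order by $\prec$. For $s\in\cD$, let $\Lambda_s=\{l\in\cD:l\prec s,\ e_l\ge s\}$ be the set of rounds delivered while $s$ waits. We call numbers $a_s\ge0$ \emph{overlap bounds} if
\begin{equation}\label{eq:overlap}
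\sum_{l\in\Lambda_s}w_l\le a_s\quad\text{for all }s\in\cD,\qquad \sum_{s\in\cD:\,l\in\Lambda_s}\frac{w_s}{a_s}\le2\quad\text{for all }l\in\cD.
\end{equation}

\begin{theorem}\label{thm:ftbl}
Fix the losses, delays, weights and parameters, and let $(a_t)$ be overlap bounds. For every $u\in\cK$, DW-FTBL satisfies
\[
\E\sum_t w_t\ip{g_t,y_t-u}\le\E\Psi_T(u)+2G^2\sum_t\eta_{e_t}\Big(w_ta_t+\frac{\kappa^2w_t^2}{\theta_t^2}\Big)+GD\sum_t w_t\Big(1-\frac{\eta_{e_t}}{\eta_t}\Big).
\]
\end{theorem}

Unlike the bound of \citet{rar26b}, this one has no square root of pending squared weights, and $\theta_t$ may go up as well as down. We follow \citet{joulani} and \citet{rar26a} in analyzing feedback in its order of arrival.

\subsection{Bandit Feedback: Adapting to Unannounced Weights}

\begin{theorem}\label{thm:weighted}
Let $T\ge2$ be known. There is a randomized learner for weighted BCO without delays with the following property. For all $n\le T$, all fixed losses $f_1,\dots,f_n$, all fixed weights $w_1,\dots,w_n\in\{0,\dots,T\}$ and all $u\in\cK$, its actions $z_i$ satisfy
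\[
\E\sum_{i=1}^n w_i\big(f_i(z_i)-f_i(u)\big)\le\widetilde O\Big(Mk^2\sqrt{1+\textstyle\sum_i w_i^2}\Big).
\]
\end{theorem}

Rescaling the losses would only give a bound proportional to $\sqrt n\max_i w_i$. That is too weak here, because our scheduler produces heavy-tailed weights.

\section{Reduction via Reservoir Scheduling}\label{sec:sched}

\textbf{Algorithm overview.} Each slot has a counter, which records how many rounds have been sent to it since it was last empty. The round in the slot stands in for all of them.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Reservoir scheduler}

Start with $C$ empty slots, each with counter $0$. In round $t$, after $x_t$ has been played:
\begin{enumerate}
\item \textbf{Select.} Take the first slot with the smallest counter, and call that counter $m_t$.
\item \textbf{Compete.} Draw a fresh coin $\xi_t\sim\mathrm{Bernoulli}(1/(m_t+1))$. If $\xi_t=1$, preempt the round in this slot, if there is one, and put $t$ there. In either case, set the counter to $m_t+1$.
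\item \textbf{Deliver.} For each tracked $s$ whose feedback arrives, let $w_s$ be the counter of its slot. Pass the feedback and $w_s$ to the base learner, empty the slot, and reset its counter to $0$.
\end{enumerate}
Rounds that are never delivered have $w_s=0$.
}}
\end{center}

Let $\hs_t$ be the sum of the counters at the start of round $t$. Let $\cF_t$ be generated by everything that precedes the coin $\xi_t$, including $f_t$, $d_t$ and $x_t$.

\begin{theorem}[Weights of Algorithm 1]\label{thm:sched}
Let $C\ge1$. Against any adaptive adversary, the following hold for all $t$.
\begin{enumerate}
\item[(a)] $\E[w_t\mid\cF_t]=1$ and $\E\hs_t=\E\sigma_t$.
\item[(b)] The numbers $a_t=\hs_t+d_t$ are overlap bounds, and $w_t\le1+a_t/C$, on every sample path.
\end{enumerate}
\end{theorem}

Thus the counters estimate the backlog without bias, although a non-clairvoyant player never sees it. Against an oblivious adversary, the weights depend only on the delays and the coins $\xi_t$. We may therefore condition on the coins and apply Theorems~\ref{thm:ftbl} and~\ref{thm:weighted}.

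\subsection{A Single Slot}

Let $C=1$, let $t_1<\dots<t_n$ be the delivery times, and put $t_0=0$. The slot is occupied after step 2 of every round, so $t_n=T$. Call $I_i=(t_{i-1},t_i]$ the $i$th \emph{batch}, and let $L_i=t_i-t_{i-1}$. The round $s_i$ delivered at time $t_i$ belongs to $I_i$ and has weight $L_i$.

The base learner therefore faces no delay. It proposes $z_i$, the player uses $x_t=z_i$ throughout $I_i$, and the feedback for $f_{s_i}$ at $z_i$ arrives before $z_{i+1}$ is needed.

\begin{lemma}[Batch identity]\label{lem:batch}
For $C=1$, against any adaptive adversary,
\[
\E\sum_i L_i^2=T+2\,\E\dtot,\qquad \E\sum_i\frac{L_i^2}{t_i}\le\ln(eT)+2\,\E\shar.
\]
\end{lemma}

\section{Regret Bounds for Capacity-Constrained OCO and BCO}\label{sec:results}

We now combine Sections~\ref{sec:base} and~\ref{sec:sched}. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}[OCO with one slot]\label{thm:oco}
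Let $C=1$ and let the player be non-clairvoyant. Run Algorithm 1 with the update $z_{i+1}=\Pi(z_i-\eta_iL_i\nabla f_{s_i}(z_i))$.
\begin{enumerate}
\item[(i)] With $\eta_i=\frac DG(2\sum_{l\le i}L_l^2)^{-1/2}$,
\[\overline R_T(x^*)\le GD\sqrt{2(T+2\dtot)}.\]
\item[(ii)] If $\cK\subseteq z_1+R\Ball$ and $\dtot\le\Delta$, then with $\eta_i=\frac RG(T+2\Delta)^{-1/2}$,
\[\overline R_T(x^*)\le GR\sqrt{T+2\Delta}.\]
\item[(iii)] For $\lambda$-strongly convex losses, with $\eta_i=1/(\lambda t_i)$,
\[\overline R_T(x^*)\le\tfrac{G^2}\lambda\big(\shar+\tfrac12\ln(eT)\big).\]
\end{enumerate}
\end{theorem}

Parts (i) and (iii) use no knowledge of the horizon or the delays. By Lemma~\ref{lem:backlog}, part (iii) recovers with one slot the rate $\min\{\smax\ln T,\sqrt{\dtot}\}+\ln T$ that \citet{qiu} obtain with unlimited capacity. Part (ii) is optimal in the following exact sense.

\begin{theorem}[Exact minimax value]\label{thm:exact}
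Let $\cK=R\Ball$ with $k\ge2$. Suppose that $T=\sum_j\ell_j$ and $T+2\Delta=\sum_j\ell_j^2$ for some positive integers $\ell_j$. Then the minimax expected first-order regret against oblivious adversaries with $\dtot\le\Delta$ equals $GR\sqrt{T+2\Delta}$. This holds for every $C\ge1$ and for all three kinds of player.
\end{theorem}

For example, the hypothesis holds for $\Delta=T(\ell-1)/2$ whenever $\ell$ divides $T$. The next theorem allows an adaptive adversary and a comparator chosen after the game.

\begin{theorem}[Adaptive adversaries]\label{thm:adaptive}
Against any adaptive adversary, the algorithm of Theorem~\ref{thm:oco}(i) satisfies
\[\E\max_{u\in\cK}R_T(u)\le2GD\sqrt{2(T+2\,\E\dtot)}.\]
For $\lambda$-strongly convex losses, the rates $\eta_i=2/(\lambda t_i)$ give
\[\E\max_{u\in\cK}R_T(u)\le\tfrac{G^2}\lambda\big(6\,\E\shar+2\ln(eT)\big).\]
\end{theorem}

Under bandit feedback, additional slots reduce the variance of the gradient estimates. To tune DW-FTBL, define
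\[
v_t=1+\frac{\sigma_t+d_t}C,\qquad V_t=t+\frac{2\Sigma_t+t(\sigma_t+1)}C,\qquad Q_t=\kappa+2\Sigma_t+\sum_{s:e_s\le t}\frac{\kappa^2v_s}{\theta_s^2}.
\]
A semi-clairvoyant player knows $V_t$ at the start of round $t$ and $Q_t$ at its end. The term $t(\sigma_t+1)$ in $V_t$ allows for delays that have not yet been revealed.

\begin{theorem}[BCO with any capacity]\label{thm:bco}
Let $C\ge1$ and let the player be semi-clairvoyant. Run Algorithm 1 with DW-FTBL. With $\theta_t=(\kappa^2V_t/t^2)^{1/4}$ and $\eta_t=D/(G\sqrt{Q_t})$,
\[
\overline R_T(x^*)\le GD\Big(8\sqrt{\dtot}+35\,T^{3/4}\big(1+\tfrac{2\bar d}C\big)^{1/4}\sqrt\kappa\Big).
\]
For $\lambda$-strongly convex losses, with $\theta_t=(\kappa^2V_t/t^2)^{1/3}$ and $\eta_t=1/(\lambda t)$,
\[
\overline R_T(x^*)\le\frac{G^2}\lambda\Big(6\,\shar+56\,T^{2/3}\big(1+\tfrac{2\bar d}C\big)^{1/3}\kappa^{2/3}\Big).
\]
\end{theorem}

\paragraph{Comparison.} The tuning uses none of $T$, $\dtot$ and $\smax$. Up to constants, the bounds are never worse than the earlier ones in Table~\ref{tab}. This follows from $\bar d\le\smax$ and, for the strongly convex bound of \citet{xiang}, from $\shar\le b^{1/3}T^{2/3}+2\sum_t\sigma_t/(b+t)$ for all $b>0$ (split the sum at $t=b$).

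The gain can be polynomial. Suppose that $\sqrt T$ consecutive rounds have delay $\sqrt T$, the others have none, and $C$ is of order $\ln T$. The earlier bounds are then of order $T^{7/8}$ and $T^{5/6}$ up to logarithms. Theorem~\ref{thm:bco} gives $T^{3/4}$ and $T^{2/3}$.

\begin{theorem}[Square-root bandit regret with one slot]\label{thm:sqrt}
Let $C=1$ and let $T\ge2$ be known. There is a non-clairvoyant player such that, for all convex losses and all delays,
\[\overline R_T(x^*)\le\widetilde O\big(Mk^2\sqrt{T+\dtot}\big).\]
A clairvoyant player can achieve $\widetilde O(Mk^{3/2}\sqrt{T+\dtot})$ using $O(\ln T)$ copies of the polynomial-time algorithm of \citet{bakhtiari}.
\end{theorem}

The lower bound in Theorem~\ref{thm:exact} also applies to bandit feedback. The dependence on $T$ and $\dtot$ is therefore optimal up to logarithms, for every capacity.

\section{Discussion and Future Work}

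With preemption and first-order feedback, a capacity limit does not raise the worst-case expected regret rate. With bandit feedback and convex losses, it can affect only the dependence on the dimension and logarithmic factors.

Three questions remain. First, we have not determined the joint dependence of the minimax bandit regret on $k$ and $C$. For delays of order $d$, \citet{xiang} prove a lower bound of order $\min\{T,k\sqrt{T(1+d/C)}\}$, while Theorem~\ref{thm:sqrt} does not improve with $C$. Second, an efficient learner for Theorem~\ref{thm:weighted} would make the non-clairvoyant square-root bound constructive. Third, a single slot can be held for a long time with small probability, and we do not know how much capacity high-probability bounds require.

\appendix

\section{Technical Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:backlog}]
Round $s$ is counted in $\sigma_t$ exactly for the $d_s$ values $t\in(s,e_s]$. This gives the first two claims and the lower bound on $\shar$. The backlog starts at $0$ and rises by at most one per round, so $\Sigma_t\ge\sigma_t(\sigma_t+1)/2$. Since $\sigma_1=0$, we have $\shar\le\smax\ln T$. Finally, each $t\le\sqrt{\dtot}$ contributes at most $1$ to $\shar$, and the remaining rounds contribute at most $\sqrt{\dtot}$ in total.
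\end{proof}

\begin{fact}\label{fact:sum}
Let $0<p<1$ and $b_i\ge0$, and let $B_i>0$ satisfy $B_i\ge b_1+\dots+b_i$. Then $\sum_i b_iB_i^{-p}\le(\sum_i b_i)^{1-p}/(1-p)$.
\end{fact}
\begin{proof}
The $i$th term is at most the integral of $x^{-p}$ between the $(i-1)$th and $i$th partial sums.
\end{proof}

\begin{fact}\label{fact:stable}
Let $F$ and $h$ be differentiable, with $F+h$ being $(1/\eta)$-strongly convex. If $y$ minimizes $F$ over $\cK$ and $y'$ minimizes $F+h$ over $\cK$, then $\|y-y'\|\le\eta\|\nabla h(y)\|$.
\end{fact}
\begin{proof}
Strong convexity and the two first-order optimality conditions give
\[
\|y-y'\|^2/\eta\le\ip{\nabla(F+h)(y)-\nabla(F+h)(y'),y-y'}\le\ip{\nabla h(y),y-y'}.\qedhere
\]
\end{proof}

\begin{theorem}[\citet{bakhtiari}, main theorem after affine preprocessing]\label{thm:bjlr}
Let $\cK\subset\R^k$ be a convex body, $n\ge1$ and $\delta\in(0,1/2)$. Consider $n$ rounds of BCO without delays, with convex losses $\cK\to[0,1]$. Observations may carry conditionally centered noise $\varepsilon$ whose conditional law satisfies $\E\exp(\varepsilon^2)\le2$. There is an algorithm whose regret is, with probability at least $1-\delta$,
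\[O\big(k^{3/2}\sqrt{\ln(ek)}\,\ln^5(100nk/\delta)\,\sqrt n\big).\]
It runs in polynomial time given standard oracle access to $\cK$.
\end{theorem}

For $T\ge2$, set $J=\lceil2\log_2T\rceil$ and $\delta=4^{-J}$. We fix $A\ge1$, with $A=\widetilde O(k^{3/2})$, such that this regret bound is at most $A\sqrt n$ for all $n\le4^J$.

\section{OCO with Weighted Feedback: Proofs}

\subsection{Proof of Theorem~\ref{thm:ftbl}}

All sums over $s$ and $l$ range over $\cD$. Write $N_s=w_s^2G^2\kappa^2/\theta_s^2$, so that $\|w_s\hg_s\|^2\le N_s$. Define
\[
y_s^-=\argmin_{y\in\cK}\ \Psi_{e_s}(y)+\sum_{l\prec s}w_l\ip{\hg_l,y},\qquad
y_s^+=\argmin_{y\in\cK}\ \Psi_{e_s}(y)+\sum_{l\preceq s}w_l\ip{\hg_l,y}.
\]

\textbf{Regret of the points $y_s^-$.} Form a list of functions as follows. For $t=1,\dots,T$, append $\frac{\alpha_t}2\|y-y_t\|^2$, and then append $w_s\ip{\hg_s,y}$ for each $s$ with $e_s=t$, in the order $\prec$. The partial sum ending with the $t$th quadratic is minimized at $y_t$, where that quadratic vanishes. The partial sum ending with the term of $s$ is minimized at $y_s^+$. The be-the-leader inequality therefore gives $\sum_s w_s\ip{\hg_s,y_s^+-u}\le\Psi_T(u)$. By Fact~\ref{fact:stable}, $\|y_s^--y_s^+\|\le\eta_{e_s}w_s\|\hg_s\|$. Hence
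\[
\sum_s w_s\ip{\hg_s,y_s^--u}\le\Psi_T(u)+\sum_s\eta_{e_s}N_s.
\]
Let $\mathcal G_s$ be generated by $(\omega_l)_{l\prec s}$. By induction, $y_\tau$ depends only on the $\omega_l$ with $l\in\cD$ and $e_l<\tau$. So $y_1,\dots,y_{e_s}$, the estimates $(\hg_l)_{l\prec s}$ and $y_s^-$ are $\mathcal G_s$-measurable, while $\omega_s$ is independent of $\mathcal G_s$. Thus $\E[\hg_s\mid\mathcal G_s]=g_s$, and
\begin{equation}\label{eq:leader}
\E\sum_s w_s\ip{g_s,y_s^--u}\le\E\Psi_T(u)+\sum_s\eta_{e_s}N_s.
\end{equation}

\textbf{Drift.} The center $y_s$ minimizes $\Psi_s(y)+\sum_{l:e_l<s}w_l\ip{\hg_l,y}$. The objective defining $y_s^-$ adds to this the function $\Psi_{e_s}(y)-\Psi_s(y)+\sum_{l\in\Lambda_s}w_l\ip{\hg_l,y}$. By Fact~\ref{fact:stable},
\[
\|y_s-y_s^-\|\le D\Big(1-\frac{\eta_{e_s}}{\eta_s}\Big)+\eta_{e_s}\Big\|\sum_{l\in\Lambda_s}w_l\hg_l\Big\|.
\]
The errors $\hg_l-g_l$ are martingale differences in the order $\prec$. If $\Lambda_s\ne\emptyset$, then $a_s>0$, and the first condition in \eqref{eq:overlap} together with AM--GM gives
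\[
G\,\E\Big\|\sum_{l\in\Lambda_s}w_l\hg_l\Big\|\le G^2a_s+G\Big(\sum_{l\in\Lambda_s}N_l\Big)^{1/2}\le\frac32G^2a_s+\frac1{2a_s}\sum_{l\in\Lambda_s}N_l.
\]
For $l\in\Lambda_s$ we have $\eta_{e_s}\le\eta_{e_l}$. The second condition in \eqref{eq:overlap} then yields
\[
\sum_s\sum_{l\in\Lambda_s}\frac{\eta_{e_s}w_s}{2a_s}N_l\le\sum_l\eta_{e_l}N_l.
\]
Since $\|g_s\|\le G$, we conclude that
\[
\E\sum_s w_s\ip{g_s,y_s-y_s^-}\le GD\sum_s w_s\Big(1-\frac{\eta_{e_s}}{\eta_s}\Big)+\sum_s\eta_{e_s}\Big(\frac32G^2w_sa_s+N_s\Big).
\]
Adding \eqref{eq:leader} proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:weighted}}

We use the information-ratio method \citep{russo,bdkp}. \citet{sellke} developed a scale-sensitive version for finite action sets. The additional step here is the truncation in \eqref{eq:trunc}, which preserves convexity. The clipping of weights follows \citet{cutkosky}.

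Let $\cH$ be the class of convex, $\frac G{2M}$-Lipschitz functions $\cK\to[0,1]$. It contains $h_i=(f_i+M)/(2M)$. Choose a net $\cX\subset\cK$ of radius $2M/(GT^2)$ with $|\cX|\le(1+GDT^2/M)^k$. Rounding a point to $\cX$ changes any function in $\cH$ by at most $T^{-2}$. Put
\[
\beta=144A^2J=\widetilde O(k^3),\qquad \ell=1+\ln|\cX|=\widetilde O(k),
\]
and write $\|F\|_\rho^2=\int F^2\,d\rho$.

The next lemma extracts an exploratory distribution from a low-regret algorithm. The change of measure is in the spirit of \citet{foster22,foster23}, and the final mixing step is that of \citet[Lemma~4]{lattimore}.

\begin{lemma}\label{lem:explore}
Let $\bar F\in\cH$, let $F_u\in\cH$ for $u\in\cX$, and let $\mu$ be a distribution on $\cX$. There is a distribution $\rho$ on $\cX$ such that
\[
\int\bar F\,d\rho-\sum_u\mu_u\min_\cK F_u\le\frac{3\sqrt\beta}{T^2}+\Big(\beta\sum_u\mu_u\|\bar F-F_u\|_\rho^2\Big)^{1/2}.
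\]
\end{lemma}
\begin{proof}
For $j\in[J]$, let $n=4^j$ and $\epsilon_j=A2^{-j}$. Let $\mathbb P_F$ be the law of $n$ rounds of the algorithm of Theorem~\ref{thm:bjlr} on the fixed loss $F$ with independent $\mathcal N(0,1/4)$ noise. This noise is admissible, because $\E\exp(\varepsilon^2)=\sqrt2$. Let $\rho_j$ be the expected empirical distribution of the actions $z_1,\dots,z_n$ under $\mathbb P_{\bar F}$. Then $\int\bar F\,d\rho_j-\min\bar F\le\epsilon_j+\delta\le2\epsilon_j$.

Say that $F\in\cH$ has class $j$ if $2\epsilon_j<\min\bar F-\min F\le4\epsilon_j$. For such $F$, the regret bound shows that the event
\[
E=\Big\{\frac1n\sum_{i\le n}(\bar F-F)(z_i)\ge\epsilon_j\Big\}
\]
has $\mathbb P_F(E)\ge3/4$. If $\mathbb P_{\bar F}(E)\ge1/4$, Jensen's inequality gives $\|\bar F-F\|_{\rho_j}^2\ge\epsilon_j^2/4\ge1/(4n)$. Otherwise, the chain rule and Pinsker's inequality give
\[
2n\|\bar F-F\|_{\rho_j}^2=\mathrm{KL}(\mathbb P_{\bar F}\,\|\,\mathbb P_F)\ge1/2.
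\]
In both cases $\|\bar F-F\|_{\rho_j}\ge\epsilon_j/(2A)$, and so
\[
\int\bar F\,d\rho_j-\min F\le6\epsilon_j\le12A\|\bar F-F\|_{\rho_j}.
\]
Since $4\epsilon_1\ge1$, every remaining $F$ satisfies $\min\bar F-\min F\le2\epsilon_J\le2A/T^2$. Give these functions class $0$, and let $\rho_0$ be the point mass at a minimizer of $\bar F$.

Let $j(u)$ be the class of $F_u$, let $q_j=\mu\{u:j(u)=j\}$, and set $\rho'=\sum_j q_j\rho_j$. Then $q_j\|\cdot\|_{\rho_j}^2\le\|\cdot\|_{\rho'}^2$. Summing over the support of $\mu$ and applying Cauchy--Schwarz,
\begin{align*}
\int\bar F\,d\rho'-\sum_u\mu_u\min F_u
&\le\frac{2A}{T^2}+12A\sum_{u:j(u)\ge1}\frac{\mu_u}{\sqrt{q_{j(u)}}}\|\bar F-F_u\|_{\rho'}\\
&\le\frac{2A}{T^2}+12A\sqrt J\Big(\sum_u\mu_u\|\bar F-F_u\|_{\rho'}^2\Big)^{1/2}.
\end{align*}
Finally, round $\rho'$ to a distribution $\rho$ on $\cX$. The left side changes by at most $T^{-2}$, and the last square root by at most $2T^{-2}$. The claim follows from $2A+1+2\sqrt\beta\le3\sqrt\beta$.
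\end{proof}

\textbf{Passing to a prior.} Pad the sequence with zero weights so that it has $T$ rounds. Let the learner play in $\cX$ and retain only $(w_i,Y_i)$, where it draws $Y_i\sim\mathrm{Bernoulli}(h_i(z_i))$. There are finitely many deterministic policies based on these observations. An \emph{environment} is a sequence $(w_i,h_i)_{i\le T}$ in $\{0,\dots,T\}\times\cH$ together with a comparator $u\in\cX$. Put $B_i=(1+\sum_{l<i}w_l^2)^{1/2}$. We claim that, for every finitely supported prior on environments, some policy satisfies
\begin{equation}\label{eq:bayes}
\E\Big[\sum_i w_i\big(h_i(z_i)-h_i(u)\big)-12\sqrt{\beta\ell}\,B_{T+1}\Big]\le0.
\end{equation}
Assume this for now. By von Neumann's minimax theorem, for any finite set of environments, some mixture of deterministic policies satisfies \eqref{eq:bayes} in each of them. The simplex of mixtures is compact, so one mixture works for all environments. Rounding a comparator from $\cK$ to $\cX$ costs at most $\sum_i w_i/T^2\le1$. Multiplying by $2M$ gives the theorem, since $\sqrt{\beta\ell}=\widetilde O(k^2)$. It remains to prove \eqref{eq:bayes}.

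\textbf{One round.} Fix round $i$, and let $\E_i$ denote expectation given the learner's history. Let $\mu$ be the posterior law of the comparator, and let $H_i\in[0,\ell]$ be its entropy. Let $P$ be the posterior law of $w_i$, and let $P_u$ be that law conditioned on the comparator being $u$. Write $h_{u,w}=\E_i[h_i\mid u,\,w_i=w]$ and $\bar w=\min\{w,B_i\}$. Terms conditioned on null events are omitted. Define
\begin{equation}\label{eq:trunc}
\bar F=\frac1T\E_i[\bar w_ih_i],\qquad F_u=\frac1T\sum_w\bar w\,\min\{P_u(w),P(w)\}\,h_{u,w}.
\end{equation}
These functions lie in $\cH$. Because $h_i\ge0$, we have $TF_u\le\E_i[\bar w_ih_i\mid u]$ pointwise. The policy draws $z_i$ from the distribution $\rho$ of Lemma~\ref{lem:explore}, and therefore
\begin{equation}\label{eq:round}
\E_i\big[\bar w_i(h_i(z_i)-h_i(u))\big]\le\frac{3\sqrt\beta}T+\Big(\beta\sum_u\mu_uT^2\|\bar F-F_u\|_\rho^2\Big)^{1/2}.
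\end{equation}

Fix $u$ and an action $x$. Let $K_{u,x}$ be the relative entropy of the law of $(w_i,Y_i)$ given $u$ with respect to its law not given $u$, both under the posterior and with $z_i=x$. Define three vectors indexed by $w$:
\[
q_w=P(w)\,\E_i[h_i(x)\mid w_i=w],\qquad p_w=P_u(w)h_{u,w}(x),\qquad p'_w=\min\{P_u(w),P(w)\}h_{u,w}(x).
\]
Here $q_w$ and $p_w$ are the probabilities of the observation $(w,1)$ under the two laws. Any distributions $a,b$ satisfy $\|\sqrt a-\sqrt b\|^2\le\mathrm{KL}(a\|b)$. With data processing, this gives
\[
\|\sqrt q-\sqrt p\|^2\le K_{u,x},\qquad \|\sqrt p-\sqrt{p'}\|^2\le\|\sqrt{P_u}-\sqrt P\|^2\le K_{u,x}.
\]
Both $q_w$ and $p'_w$ are at most $P(w)$. By Cauchy--Schwarz and the triangle inequality,
\[
T|\bar F(x)-F_u(x)|=\Big|\sum_w\bar w(q_w-p'_w)\Big|\le2\sqrt{\E_i\bar w_i^2}\ \|\sqrt q-\sqrt{p'}\|\le4\sqrt{\E_i[\bar w_i^2]\,K_{u,x}}.
\]
The sum $\mathcal I_i=\sum_{u,x}\mu_u\rho(x)K_{u,x}$ is the information gained about the comparator, so $\mathcal I_i=H_i-\E_iH_{i+1}$. The last term of \eqref{eq:round} is thus at most
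\[
4\sqrt{\beta\,\E_i[\bar w_i^2]\,\mathcal I_i}\le2\sqrt{\beta\ell}\ \E_i\Big[\frac{\bar w_i^2}{B_i}+\frac{B_i(H_i-H_{i+1})}\ell\Big].
\]

\textbf{Summation.} We have $B_{i+1}\ge w_i$, $B_{i+1}^2\ge B_i^2+\bar w_i^2$ and $\bar w_i\le B_i$. Hence
\[
w_i-\bar w_i\le B_{i+1}-B_i,\qquad \bar w_i^2/B_i\le3(B_{i+1}-B_i).
\]
Summation by parts gives $\sum_i B_i(H_i-H_{i+1})\le\ell B_{T+1}$. The expected weighted regret is therefore at most $3\sqrt\beta+(8\sqrt{\beta\ell}+1)\E B_{T+1}$. This proves \eqref{eq:bayes}, since $\beta$, $\ell$ and $B_{T+1}$ are all at least $1$.\qed

\section{Reduction via Reservoir Scheduling: Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sched}]
(a) Fix $s$ and set $W_{s,s}=1$. For $t>s$, define $W_{s,t}$ by the state at the start of round $t$. It is the counter of the slot holding $s$ if $s$ is tracked, $w_s$ if $s$ has been delivered, and $0$ otherwise.

We have $W_{s,s+1}=(m_s+1)\xi_s$, which has conditional mean $1$. For $t>s$, we have $W_{s,t+1}=W_{s,t}$ unless $s$ occupies the slot selected in round $t$. In that case $W_{s,t}=m_t$, and $W_{s,t+1}=(m_t+1)(1-\xi_t)$ has conditional mean $m_t$. So $(W_{s,t})_{t\ge s}$ is a martingale with respect to $(\cF_t)$. Its final value is $W_{s,T+1}=w_s$, which gives $\E[w_s\mid\cF_s]=1$.

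Next, $\hs_t=\sum_{s<t}\mathbf 1\{e_s\ge t\}W_{s,t}$, and $e_s$ is $\cF_s$-measurable. Hence $\E\hs_t=\sum_{s<t}\mathbb P(e_s\ge t)=\E\sigma_t$.

(b) In each round, the sum of the counters rises by one and then falls by the delivered weight. In particular,
\begin{equation}\label{eq:growth}
\hs_\tau\le a_s\qquad\text{for }s\le\tau\le e_s.
\end{equation}
Let $s$ be delivered, and let $\tau\in[s,e_s]$ be the last round in this interval in which its slot is selected. The smallest counter is at most the average counter, so
\[w_s=m_\tau+1\le1+\hs_\tau/C\le1+a_s/C.\]

The total weight delivered in rounds $s,\dots,e_s$ is at most $\hs_s+d_s+1$. It includes $w_s\ge1$ and the weights of $\Lambda_s$. This proves the first condition in \eqref{eq:overlap}.

For the second condition, fix a delivered round $l$ and put $\tau=e_l$. After step 2 of round $\tau$, round $l$ is tracked, and so is every delivered round $s$ with $l\in\Lambda_s$. At that moment the counters sum to $\hs_\tau+1$, and each occupied slot has counter at least $1$. So there are at most $\min\{C,\hs_\tau\}$ such rounds $s$. By \eqref{eq:growth}, each satisfies
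\[w_s/a_s\le1/a_s+1/C\le1/\hs_\tau+1/C.\]
These ratios therefore sum to at most $2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
During batch $I_i$, the value $\hs_t$ runs through $0,1,\dots,L_i-1$. Hence $L_i^2=\sum_{t\in I_i}(2\hs_t+1)$, and so
\[
\sum_i L_i^2=\sum_t(2\hs_t+1),\qquad \sum_i\frac{L_i^2}{t_i}\le\sum_t\frac{2\hs_t+1}t.
\]
Take expectations and apply Theorem~\ref{thm:sched}(a).
\end{proof}

\section{Regret Bounds for Capacity-Constrained OCO and BCO: Proofs}\label{app:main}

\subsection{First-Order Feedback}

In this subsection $C=1$ and $g_t=\nabla f_t(x_t)$. If the slot is empty at the start of round $t$, put $\zeta_t=0$. If it holds round $s$, put
\[
\zeta_t=\big((\hs_t+1)\xi_t-1\big)(g_t-g_s).
\]
The scalar factor has conditional mean $0$ and conditional variance $\hs_t$. Even for an adaptive adversary, we thus have
\begin{equation}\label{eq:zeta}
\E[\zeta_t\mid\cF_t]=0,\qquad \E\|\zeta_t\|^2\le4G^2\,\E\sigma_t.
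\end{equation}
Consider the product of the counter and the gradient of the tracked round. Step 2 of round $t$ changes this product by exactly $g_t+\zeta_t$. Therefore $L_ig_{s_i}=\sum_{t\in I_i}(g_t+\zeta_t)$. Since $x_t=z_i$ on $I_i$, inequality \eqref{eq:ogd} gives, for $\lambda$-strongly convex losses with $\lambda\ge0$ and for all $u\in\cK$,
\begin{equation}\label{eq:master}
R_T(u)\le\sum_i\frac{\alpha_i-\lambda L_i}2\|z_i-u\|^2+\frac{G^2}2\sum_i\eta_iL_i^2+\sum_t\ip{\zeta_t,u-x_t}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oco}]
For the fixed point $u=x^*$, the last sum in \eqref{eq:master} has mean zero. Let $S=\sum_i L_i^2$, so that $\E S=T+2\dtot$ by Lemma~\ref{lem:batch}.

(i) The first term is at most $D^2/(2\eta_n)=GD\sqrt{S/2}$. By Fact~\ref{fact:sum}, so is the second. Jensen's inequality finishes the proof.

(ii) With the constant rate $\eta$, the first two terms total at most $R^2/(2\eta)+\eta G^2S/2$. The expectation of this is at most $GR\sqrt{T+2\Delta}$.

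(iii) Here $\alpha_i=\lambda L_i$, so the first term vanishes. The second equals $\frac{G^2}{2\lambda}\sum_i L_i^2/t_i$, and Lemma~\ref{lem:batch} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is Theorem~\ref{thm:oco}(ii) with $z_1=0$. For the lower bound, we apply the orthogonal-increment construction of \citet{abernethy} to blocks of rounds. Divide $[T]$ into consecutive blocks of lengths $\ell_j$, and let all feedback from a block arrive at the end of its last round. Then $\dtot=\sum_j\ell_j(\ell_j-1)/2=\Delta$.

Throughout block $j$, use the loss $\ip{b_j,x}$. To define $b_j$, take a vector of norm $G$ that is determined by the earlier blocks and is orthogonal to $\sum_{i<j}\ell_ib_i$. Multiply it by a fresh uniform sign. The actions in block $j$ are independent of this sign, so every player has expected total loss $0$. By orthogonality, the best fixed point has total loss
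\[
-R\Big\|\sum_j\ell_jb_j\Big\|=-GR\Big(\sum_j\ell_j^2\Big)^{1/2}=-GR\sqrt{T+2\Delta}.
\]
Some fixed choice of signs therefore forces expected regret at least $GR\sqrt{T+2\Delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
\textbf{General convex losses.} As above, the first two terms of \eqref{eq:master} total at most $GD\sqrt{2S}$ for all $u$, where now $\E S=T+2\,\E\dtot$. Write $u-x_t=(u-x_1)+(x_1-x_t)$. By \eqref{eq:zeta} and the orthogonality of martingale differences,
\[
\E\max_u\sum_t\ip{\zeta_t,u-x_t}\le D\,\E\Big\|\sum_t\zeta_t\Big\|\le2GD\sqrt{\E\dtot}\le GD\sqrt{2\,\E S}.
\]
Adding the two bounds proves the first claim.

\textbf{Strongly convex losses.} Now $\alpha_i=\lambda L_i/2$, and \eqref{eq:master} becomes
\[
R_T(u)\le\frac{G^2}\lambda\sum_i\frac{L_i^2}{t_i}-\sum_t q_t(u),\qquad q_t(x)=\frac\lambda4\|x-x_t\|^2-\ip{\zeta_t,x-x_t}.
\]
We use an auxiliary sequence, as in \citet{nemirovski}. Let $\tilde x_1=x_1$ and $\tilde x_{t+1}=\Pi(\tilde x_t-\frac2{\lambda t}\nabla q_t(\tilde x_t))$. Each $q_t$ is $(\lambda/2)$-strongly convex. So \eqref{eq:ogd} with unit weights gives, for all $u$,
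\[
-\sum_t q_t(u)\le-\sum_t q_t(\tilde x_t)+\sum_t\frac{\|\nabla q_t(\tilde x_t)\|^2}{\lambda t}.
\]
The point $\tilde x_t$ is $\cF_t$-measurable, and $\frac\lambda2\|\tilde x_t-x_t\|\le G$. Hence \eqref{eq:zeta} yields $\E q_t(\tilde x_t)\ge0$ and $\E\|\nabla q_t(\tilde x_t)\|^2\le G^2(1+4\,\E\sigma_t)$. Combining these bounds with Lemma~\ref{lem:batch} proves the second claim.
\end{proof}

\subsection{Bandit Feedback}

\begin{proof}[Proof of Theorem~\ref{thm:bco}]
The parameters depend only on the delays, so they are deterministic. Put $c_t=\sigma_t+d_t$. The quantities $a_t$, $y_t$ and $g_t=\nabla\phi_t(y_t)$ are $\cF_t$-measurable. Theorem~\ref{thm:sched} therefore gives
\[
\E[w_ta_t]=c_t,\qquad \E w_t^2\le\E[w_t(1+a_t/C)]=v_t,\qquad \E[w_t\ip{g_t,y_t-u}]=\E\ip{g_t,y_t-u}.
\]
Apply Theorem~\ref{thm:ftbl} conditionally on the scheduler's coins, take expectations, and use \eqref{eq:smooth}:
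\begin{equation}\label{eq:bco}
\begin{split}
\overline R_T(u)\le{}&\sum_t\frac{\alpha_t-\lambda}2\E\|y_t-u\|^2+2G^2\sum_t\eta_{e_t}\Big(c_t+\frac{\kappa^2v_t}{\theta_t^2}\Big)\\
&+GD\sum_t\Big(1-\frac{\eta_{e_t}}{\eta_t}\Big)+5GD\sum_t\theta_t.
\end{split}
\end{equation}

\textbf{Two estimates.} Let $V=\sum_t v_t=T(1+2\bar d/C)$, and let $b_s=sv_s/e_s\le v_s$. Then $b_s\le1+(\sigma_s+\min\{s,d_s\})/C$. Among the rounds $s\le t$, those with $e_s<t$ have total delay at most $\Sigma_t$. Each of the other $\sigma_t+1$ rounds has $\min\{s,d_s\}\le t$. Hence $\sum_{s\le t}b_s\le V_t$, and Fact~\ref{fact:sum} gives
\begin{equation}\label{eq:b}
\sum_t b_tV_t^{-1/2}\le2V^{1/2},\qquad \sum_t b_tV_t^{-2/3}\le3V^{1/3}.
\end{equation}
Next, $V_t\le V+t(\sigma_t+1)/C$ and $\sum_t(\sigma_t+1)/C\le V$. Let $\theta_t=(\kappa^2V_t/t^2)^p$ with $p\in\{1/4,1/3\}$. Subadditivity of $x^p$ and H\"older's inequality give
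\begin{equation}\label{eq:theta}
\sum_t\theta_t\le(\kappa^2V)^p\Big[\sum_t t^{-2p}+\Big(\sum_t t^{-p/(1-p)}\Big)^{1-p}\Big]\le5(\kappa^2V)^p\,T^{1-2p}.
\end{equation}

\textbf{General convex losses.} Take $\lambda=0$. The first term of \eqref{eq:bco} is at most $D^2/(2\eta_T)=\frac12GD\sqrt{Q_T}$. Lemma~\ref{lem:backlog} shows that $Q_t\ge\sum_{s:e_s\le t}(c_s+\kappa^2v_s/\theta_s^2)$. Applying Fact~\ref{fact:sum} with the rounds ordered by $e_s$, we bound the second term by $4GD\sqrt{Q_T}$. For the third term, $\sigma_\tau^2\le Q_\tau$ gives
\[
\sum_s\Big(1-\frac{\eta_{e_s}}{\eta_s}\Big)=\sum_s\eta_{e_s}\sum_{s<\tau\le e_s}\alpha_\tau\le\sum_\tau\alpha_\tau\eta_\tau\sigma_\tau\le\frac D{G\eta_T}=\sqrt{Q_T}.
\]
By \eqref{eq:b},
\[
\sum_t\frac{\kappa^2v_t}{\theta_t^2}=\kappa\sum_t e_tb_tV_t^{-1/2}\le2\kappa T\sqrt V,
\]
so $Q_T\le2\dtot+3\kappa T\sqrt V$. Together with \eqref{eq:theta}, this yields
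\[
\overline R_T(u)\le GD\Big(\tfrac{11}2\sqrt{Q_T}+25\sqrt{\kappa T}\,V^{1/4}\Big)\le GD\Big(8\sqrt{\dtot}+35\sqrt{\kappa T}\,V^{1/4}\Big).
\]

\textbf{Strongly convex losses.} Here $\alpha_t=\lambda$, so the first term of \eqref{eq:bco} vanishes. By Lemma~\ref{lem:backlog}, $\sum_t c_t/e_t\le2\shar$ and $\sum_t(1-\eta_{e_t}/\eta_t)=\sum_t d_t/e_t\le\shar$. By \eqref{eq:b},
\[
\sum_t\frac{\kappa^2v_t}{e_t\theta_t^2}=\kappa^{2/3}\sum_t t^{1/3}b_tV_t^{-2/3}\le3(\kappa^2TV)^{1/3}.
\]
Substituting these bounds, \eqref{eq:theta} and $D=2G/\lambda$ into \eqref{eq:bco} gives
\[
\overline R_T(u)\le\frac{G^2}\lambda\Big((4+2)\shar+(6+50)(\kappa^2TV)^{1/3}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Both players use Algorithm 1 with one slot. Since $x_t$ is $\cF_t$-measurable, Theorem~\ref{thm:sched}(a) gives
\begin{equation}\label{eq:unbiased}
\overline R_T(x^*)=\E\sum_i L_i\big(f_{s_i}(x_{s_i})-f_{s_i}(x^*)\big).
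\end{equation}
Conditionally on the scheduler's coins, the sequence $(L_i,f_{s_i})_i$ is fixed.

\textbf{Non-clairvoyant player.} Use the learner of Theorem~\ref{thm:weighted}, and play its $i$th action throughout batch $i$. Then \eqref{eq:unbiased} is at most $\widetilde O(Mk^2)\,\E(1+\sum_i L_i^2)^{1/2}$. Jensen's inequality and Lemma~\ref{lem:batch} give the claim.

\textbf{Clairvoyant player.} If round $t$ is delivered, its weight is $\hs_t+d_t+1\le T$. A clairvoyant player knows this number before choosing $x_t$. Let $j_t=\lceil\log_2(\hs_t+d_t+1)\rceil$.

For each possible value $j$, keep a copy of the algorithm of Theorem~\ref{thm:bjlr}, restarted on horizons $1,2,4,\dots$. On any fixed sequence of $n\le T$ losses, such a copy has expected regret $O(A\sqrt n)$; to see this, pad the last run with zero losses. In round $t$, play the current action of copy $j_t$. When round $s$ is delivered, advance copy $j_s$ with the loss value
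\[2^{-j_s}w_s\,\frac{f_s(x_s)+M}{2M}\in[0,1].\]
No copy advances while $s$ is tracked, so $x_s$ is still the current action of copy $j_s$.

Condition on the scheduler's coins, and let $n_j$ be the number of losses sent to copy $j$. Since $2^{j_s}\le2w_s$ for delivered $s$, Cauchy--Schwarz bounds the conditional expectation of the sum in \eqref{eq:unbiased} by
\[
O(MA)\sum_j2^j\sqrt{n_j}\le O(MA)\Big(\ln T\sum_i L_i^2\Big)^{1/2}.
\]
Jensen's inequality and Lemma~\ref{lem:batch} complete the proof.
\end{proof}

\end{document}
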